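# Heterogeneous Negative Binomial Regression via Double Penalization: Every Stationary Point Is Minimax Optimal

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study negative binomial regression in which the log-mean and the log-dispersion are both sparse linear functions of $p$ covariates. The double $\ell_1$-penalized likelihood is not convex. Its known oracle inequality concerns the global minimizer and is quadratic in the sparsity $s$. We prove that every stationary point has squared error of the minimax order $s\log(ep/s)/n$. For fixed designs, this holds under boundedness and restricted eigenvalue conditions alone. For centered sub-Gaussian designs, it holds on all of $\mathbb R^{2p}$, with no constraint and no condition on the initialization, once $n\gtrsim s\log(ep/s)$. Each of the two coefficient vectors attains the rate of its own sparsity, up to a second-order term.

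## 1 Introduction

When covariates outnumber observations, regression is usually carried out under a sparsity assumption with an $\ell_1$-type penalty. In the linear model, restricted eigenvalue (RE) conditions give oracle inequalities for the Lasso (Bickel et al., 2009). Both the Lasso and Slope can attain the minimax rate $s\log(ep/s)/n$ (Bellec et al., 2018).

Count responses often have a variance larger than their mean, and negative binomial regression (NBR) is the standard model for them. Oracle inequalities for penalized NBR with a fixed dispersion were proved by Xie and Xiao (2020) and Zhang and Jia (2022). Heterogeneous NBR lets the dispersion depend on the covariates too. For related models with continuous responses, see Kolar and Sharpnack (2012) and Antoniadis et al. (2016).

The closest work is that of Li, Wei and Lei (2021), abbreviated LWL, who introduced the double $\ell_1$-penalized estimator for heterogeneous NBR. Their main theorem concerns the global minimizer over a set of finite diameter $D_\Theta$ on which the linear predictors are bounded. For a normalized design, its bound on the squared error is of order at least
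$$
s^2\{(1+D_\Theta^2)\log p+\log^2n\}/n. \tag{1.1}
$$
It also requires a strong midpoint log-convexity condition, and further restrictions on the parameters to ensure curvature. More recently, Huang (2026) obtained Hellinger bounds for negative binomial models with covariate-dependent dispersion. These apply to approximate global maximizers of the likelihood over bounded classes. The loss is not convex, so neither result covers the output of a local algorithm.

General theories of nonconvex penalized estimation do not settle this question. Loh and Wainwright (2015) and Elsener and van de Geer (2019) treat stationary points under curvature assumptions. Mei et al. (2018) work on a Euclidean ball, and their sparse theory assumes a bounded gradient and a single-index structure. Beyhum and Portier (2022) allow an unrestricted domain, but only for global minimizers.

In this paper we replace (1.1) by the minimax rate, remove the additional assumptions of LWL, and extend the conclusion to all stationary points. For random designs we also remove the constraint on the parameters and the boundedness of the predictors. The proofs rest on two properties of the loss.

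- **The expected score is triangular.** The mean score has the correct sign whatever the fitted dispersion is. The dispersion score has the correct sign up to a term that is quadratic in the error of the mean.
- **A weighted radial derivative is coercive.** The unweighted radial derivative is unbounded below. Giving the mean block a large weight repairs this well enough to confine all stationary points to a bounded set.

Section 2 describes the model, the estimators and an algorithm. Section 3 states a stochastic Lipschitz inequality and the oracle inequalities. Section 4 concludes. All proofs are in the Appendix.

## 2 Double penalized NBR

### 2.1 The heterogeneous model

We observe independent pairs $(X_i,Y_i)\in\mathbb R^p\times\{0,1,\dots\}$, $i\le n$. Given $X_i$, the response is negative binomial with mean $\mu_i^*=e^{\eta_i^*}$ and size $k_i^*=e^{\zeta_i^*}$, where
$$
\eta_i^*=X_i^\top\theta_1^*,\qquad \zeta_i^*=X_i^\top\theta_2^* .
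$$
The vector $\theta_j^*$ has at most $s_j$ nonzero entries, where $1\le s_j\le p$. We put $s=s_1\vee s_2$.

With $\mu=e^\eta$, $k=e^\zeta$ and $\Lambda=k\log(1+\mu/k)$, the negative log-likelihood of one observation is
$$
\gamma(\eta,\zeta;y)=\Lambda+\sum_{l=0}^{y-1}\log\frac{k+\mu}{\mu(k+l)}+\log y!\ \ge 0 .
$$
For $\theta=(\theta_1,\theta_2)$ we write $\gamma(\theta)=\gamma(X^\top\theta_1,X^\top\theta_2;Y)$. The sample average is $\mathbb P_nf$, and $Pf=\mathrm E\,\mathbb P_nf$ is computed with the parameter held fixed. We set $\|u\|_P^2=P(X^\top u)^2$ and $x_\pm=\max(\pm x,0)$.

### 2.2 Double penalties and their stationary points

Let $\Theta=\Theta_1\times\Theta_2$, with each $\Theta_j\subseteq\mathbb R^p$ closed and convex, and consider
$$
F(\theta)=\mathbb P_n\gamma(\theta)+\Omega_1(\theta_1)+\Omega_2(\theta_2).
$$
The choice $\Omega_j=\lambda_j\|\cdot\|_1$ gives the objective of LWL. We also use the Slope norm (Bogdan et al., 2015), with weights of the form used by Bellec et al. (2018):
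$$
\|u\|_*=\sum_{l=1}^p\omega_l|u|_{(l)},\qquad \omega_l=\sqrt{\log(ep/l)/n}.
$$
Here $|u|_{(1)}\ge\dots\ge|u|_{(p)}$ are the ordered absolute entries. With $r_j^2=\sum_{l\le s_j}\omega_l^2\le2s_j\omega_{s_j}^2$, we have
$$
n^{-1/2}\|u\|_1\le\|u\|_*\le\min\{\omega_1\|u\|_1,\ r_j\|u\|_2+\omega_{s_j}\|u\|_1\}. \tag{2.1}
$$

We call $\hat\theta\in\Theta$ **near-stationary** if, for $j=1,2$ and all $v\in\Theta_j$,
$$
\langle\nabla_{\theta_j}\mathbb P_n\gamma(\hat\theta),\hat\theta_j-v\rangle+\Omega_j(\hat\theta_j)-\Omega_j(v)\le n^{-1/2}\|\hat\theta_j-v\|_1. \tag{2.2}
$$
This includes every local minimizer and every saddle point. It also includes every point that satisfies the KKT conditions up to $n^{-1/2}$ in each coordinate.

Such a point can be computed by the usual proximal gradient method.

**Algorithm 1.** Start at any $\theta^0\in\Theta$. Given $\theta$, compute
$$
\theta^+=\arg\min_{\vartheta\in\Theta}\Big\{\langle\nabla\mathbb P_n\gamma(\theta),\vartheta\rangle+\frac{\|\vartheta-\theta\|_2^2}{2\alpha}+\Omega_1(\vartheta_1)+\Omega_2(\vartheta_2)\Big\}.
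$$
Return $\theta^+$ if $\|\theta^+-\theta\|_2\le\alpha/(2\sqrt n)$. Otherwise repeat from $\theta^+$.

**Proposition 2.1.** *Let $R_X=1\vee\max_i\|X_i\|_2$ and $V_0=F(\theta^0)+\mathbb P_nY+1$. Let $L_\Omega$ be the Euclidean Lipschitz constant of the penalty. Take $\alpha^{-1}=C(R_X^2V_0+R_XL_\Omega)$ with a large enough numerical constant $C$. Then Algorithm 1 returns a near-stationary point within $1+8nV_0/\alpha$ steps.*

## 3 Main results

Fix $B\ge1$ and $K>1$. We work under one of two conditions.

**(F) Fixed design.** The $X_i$ are nonrandom, with entries bounded by $1$ in absolute value. We have $\theta^*\in\Theta$, and $|X_i^\top v|\le B$ for all $i$ and all $v\in\Theta_1\cup\Theta_2$. Moreover $s\le p/2$ and
$$
\kappa:=\min\big\{\|v\|_P/\|v_J\|_2:\ 1\le|J|\le2s,\ v\ne0,\ \|v_{J^c}\|_1\le K\|v_J\|_1\big\}>0 .
$$

**(R) Random design.** The $X_i$ are i.i.d., with $\|u\|_P\ge\|u\|_2/K$ and $\|X^\top u\|_{\psi_2}\le K\|u\|_2$ for all $u$. For $j=1,2$, we have $\|\theta_j^*\|_2\le B$ and $\{0,\theta_j^*\}\subseteq\Theta_j$, and $\mathrm EX^\top v\le B$ for all $v\in\Theta_j$.

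Up to rescaling, (F) consists of the boundedness and RE conditions of LWL. In (R), a centered design allows $\Theta=\mathbb R^{2p}$. If a centered design is augmented by a constant column, the only constraint needed is an upper bound on the two intercepts.

Throughout, positive constants $c,C,c_0,A,\dots$ depend only on $(B,K)$. We put $t_n=n^{1/4}$ under (F) and $t_n=2\log(en)$ under (R).

### 3.1 A stochastic Lipschitz inequality

The stochastic Lipschitz constant of LWL involves $D_\Theta$ and $\max_iY_i$. The following inequality involves neither, and it treats the two blocks separately. Put $Z=Y+(1+\mu^*+k^*)^2$.

**Theorem 3.1.** *Assume (F) or (R), and fix a constant $C_1$. There is an event $\mathcal E$ with $\Pr(\mathcal E^c)\le Ce^{-t_n}$ and the following property. Let $T\ge0$, $0<\epsilon\le1$ and $1\le t\le C_1n^{1/4}$. Let $\varphi_i:\mathbb R^2\to\mathbb R$ be determined by $(X_i,Y_i)$, with*
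$$
\varphi_i(0,b)=0,\qquad|\varphi_i(a,b)-\varphi_i(a',b')|\le Z_i\big(|a-a'|+T|b-b'|\big).
$$
*Write $\mathcal N(u,v)=\|u\|_*+T\|v\|_*+\epsilon\|u\|_P^2$. Then on $\mathcal E$, outside an event of probability $2e^{-t}$,*
$$
\big|(\mathbb P_n-P)\varphi(X^\top u,X^\top v)\big|\le C\Big\{\mathcal N(u,v)+\frac t{\epsilon n}\Big\}
$$
*for all $u,v$ with $\mathcal N(u,v)\le n$. Under (F), this also holds for all $u,v$ with $\max_i|X_i^\top u|\le2B$.*

### 3.2 Oracle inequalities under the RE condition

**Theorem 3.2.** *Assume (F). There is a constant $A\ge1$ such that the following holds. Let $\Omega_j=\lambda_j\|\cdot\|_1$ with $\lambda_j\ge A\min(\omega_1,\omega_{s_j}/\kappa)$. For $1\le t\le t_n$, put*
$$
\rho_j^2=\frac{s_j\lambda_j^2}{\kappa^2}+\frac tn,\qquad\rho=\rho_1\vee\rho_2 .
$$
*Then, with probability at least $1-Ce^{-t}$:*

*(a) Every near-stationary point satisfies, for $j=1,2$,*
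$$
\|\hat\theta_j-\theta_j^*\|_P^2+\lambda_j\|\hat\theta_j-\theta_j^*\|_1\le C\rho^2,\qquad
\|\hat\theta_j-\theta_j^*\|_2\le\frac C\kappa\Big(\rho+\frac{\rho^2}{\lambda_j\sqrt s}\Big).
$$

*(b) For any $j$ with $\lambda_j\ge A\rho^2$, these bounds hold with $(\rho_j,s_j)$ in place of $(\rho,s)$.*

*(c) The bounds in (a) also hold for every $\hat\theta\in\mathbb R^{2p}$ with $\max_{i,j}|X_i^\top\hat\theta_j|\le B$ and $F(\hat\theta)\le F(\theta^*)$.*

**Remark 3.1.** Take $s_1=s_2=s$, the smallest permitted $\lambda_j$, and $t\le s\log(ep/s)$. Then
$$
\|\hat\theta-\theta^*\|_2^2\le\frac{Cs}{\kappa^6n}\min\Big\{\log(ep),\ \frac{\log(ep/s)}{\kappa^2}\Big\}.
$$
The bound (1.1) also carries a factor $\kappa^{-6}$. Thus a factor $s$, the diameter and the $\log^2n$ term are all removed. Part (c) covers the global minimizer of LWL even when its parameter set is not a product.

**Remark 3.2.** The midpoint condition of LWL cannot be satisfied by a negative binomial law on its full support. Indeed, $\gamma(\eta,\zeta;y)=y\log(1+k/\mu)+O(\log y)$. The midpoint gap between $0$ and $2m$ is therefore $O(\log m)$, whereas the condition requires order $m^2$.

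### 3.3 Oracle inequalities on an unbounded parameter space

**Theorem 3.3.** *Assume (R). There are constants $A\ge1$ and $c_0$ such that the following holds. Let $A_j\ge A$, and let $\Omega_j$ be either $A_j\omega_{s_j}\|\cdot\|_1$ or $A_j\|\cdot\|_*$. For $1\le t\le t_n$, put*
$$
\rho_j^2=\frac{A_j^2s_j\log(ep/s_j)+t}n,\qquad\rho=\rho_1\vee\rho_2 .
$$
*If $\rho\le c_0$, then with probability at least $1-Ce^{-t}$ every near-stationary point satisfies*
$$
\|\hat\theta-\theta^*\|_2\le C\rho,\qquad
\|\hat\theta_j-\theta_j^*\|_2\le C\Big(\rho_j+\rho^2\sqrt{\log(1/\rho)}\Big),\quad j=1,2 .
$$

**Remark 3.3.** The Slope penalty needs no knowledge of $s_1$ or $s_2$. With $A_j=A$ and fixed $t$, the joint rate holds as soon as $n\ge Cs\log(ep/s)$. Block $j$ has squared error of order $s_j\log(ep/s_j)/n$ whenever $\rho^4\log(1/\rho)\lesssim\rho_j^2$, even if the other block is much less sparse. The theorem covers unconstrained fitting with Gaussian covariates, the design simulated by LWL. In that design the counts need not have any exponential moment.

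A standard application of Fano's inequality shows that these rates cannot be improved, for fixed $\kappa$ in case (F).

**Proposition 3.1.** *Let $s_j\le p/4$, and let $\Theta$ be the largest set allowed by (F) or (R). Suppose that $s_j\log(ep/s_j)\le n$ under (R), or that $s_j\log(ep/s_j)\log(en)\le n$ under (F). For every estimator $\tilde\theta_j$ there is an admissible $\theta^*$, whose other block is zero, such that*
$$
\Pr\big\{\|\tilde\theta_j-\theta_j^*\|_2^2\ge c\,s_j\log(ep/s_j)/n\big\}\ge c .
$$

## 4 Conclusion and future study

The nonconvexity of double penalized NBR does not affect its rate of convergence. Every approximate solution of the KKT conditions is minimax rate optimal for $\theta^*$, and proximal gradient descent finds such a solution from any starting point.

Several questions remain. We have not optimized the dependence of the constants on $B$, and we do not analyze tuning by BIC. We do not know whether the second-order term in Theorem 3.3, or the upper bound on intercepts, is necessary. The separate bound for $\theta_2^*$ may be useful for constructing debiased tests of constant dispersion.

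## Appendix A. Proofs

### A.1 Properties of the loss

Put $w=k/(k+\mu)$, $\nu=w\mu$ and $H=\sum_{l=0}^{y-1}k/(k+l)$. The two scores are
$$
S_1=\partial_\eta\gamma=w(\mu-y),\qquad S_2=\partial_\zeta\gamma=\Lambda-w(\mu-y)-H. \tag{A.1}
$$
We will use the elementary facts
$$
\partial_\zeta w=-\partial_\eta w=w(1-w),\quad0\le H\le y,\quad0\le\partial_\zeta H\le y/4,\quad\nu\le\Lambda\le\mu. \tag{A.2}
$$
Write $a=\eta-\eta^*$ and $b=\zeta-\zeta^*$. At $y=Y$, decompose the scores as
$$
S_1=w(\mu-\mu^*)+N_1,\qquad S_2=G+Q+N_2,
$$
where
$$
N_1=-w(Y-\mu^*),\qquad N_2=w(Y-\mu^*)-H+\mathrm E[H\mid X],
$$
$$
G=k\log(1+\mu^*/k)-\mathrm E[H\mid X],\qquad Q=k\log\frac{k+\mu}{k+\mu^*}-w(\mu-\mu^*).
$$
Each $N_j$ has conditional mean zero. By (A.2), it is bounded by $2Z$ and is $Z$-Lipschitz in each of $a$ and $b$, on all of $\mathbb R^2$.

**Lemma A.1.** *(i) We have $aw(\mu-\mu^*)\ge0$ and $bG\ge0$. If $|\eta^*|,|\zeta^*|,|a|,|b|\le D+1$, these two quantities are at least $c_Da^2$ and $c_Db^2$ respectively, where $c_D\in(0,1]$ depends only on $D$.*

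*(ii) With $\Xi=(\mu^*+k^*)(|a|-1)_+(|b|\wedge1)$, we have $bQ\ge-Z(a^2\wedge1)|b|-\Xi$.*

The sign of $G$ is a population counterpart of the uniqueness of the dispersion root in i.i.d. samples (Levin and Reeds, 1977). Part (ii) is a global form of the orthogonality of mean and dispersion (Lawless, 1987).

*Proof.* (i) The claims about $aw(\mu-\mu^*)=w\mu^*a(e^a-1)$ are immediate.

Let $\Pi_k(z)=\{1+\mu^*(1-z)/k\}^{-k}$, so that $\mathrm E[z^Y\mid X]=\Pi_{k^*}(z)$. We have
$$
H=k\int_0^1z^{k-1}\frac{1-z^Y}{1-z}\,dz,\qquad
\log(1+\mu^*/k)=\int_0^1z^{k-1}\frac{1-\Pi_k(z)}{1-z}\,dz .
$$
For the second identity, both sides vanish at $\mu^*=0$. The derivative of the right side in $\mu^*$ is $\big[z^k\Pi_k(z)/(k+\mu^*)\big]_0^1=1/(k+\mu^*)$, which is also that of the left side. Consequently
$$
G=k\int_0^1z^{k-1}\frac{\Pi_{k^*}(z)-\Pi_k(z)}{1-z}\,dz .
$$
With $x=\mu^*(1-z)/k>0$,
$$
\partial_\zeta\Pi_k=-k\Pi_k\{\log(1+x)-x/(1+x)\}<0 .
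$$
So the integrand has the sign of $b$. For $z\in[1/4,1/2]$ and parameters in the stated compact set, this derivative is bounded away from zero. This gives $bG\ge c_Db^2$.

(ii) The function $Q$ vanishes at $a=0$, and $\partial_\eta Q=w(1-w)(\mu-\mu^*)$. Hence $Q\ge0$, and we may assume $b<0$.

If $a\ge0$, then $\partial_\eta Q=k(1-w)^2(1-e^{-a})\le k(a\wedge1)$. Thus $Q\le k\{(a^2\wedge1)+(a-1)_+\}$. The claim follows from $k|b|=k^*|b|e^{-|b|}\le k^*(|b|\wedge1)$.

If $a<0$, then $|\partial_\eta Q|\le\mu^*w(1-w)(|a|\wedge1)$. Since $\int_{\mathbb R}w(1-w)\,d\eta=1$, we get $Q\le\mu^*(a^2\wedge1)$. ∎

**Lemma A.2.** *For all $\beta\ge0$ and all $(\eta,\zeta,y)$, with a numerical constant $C$,*
$$
(1+\beta)\eta S_1+\zeta S_2\ge\mathbf 1\{y\ge1\}(\eta_-\vee\zeta_-)-e^{-\beta/4}\eta_+-C(1+\beta)(1+y)^2 .
$$

*Proof.* Let $\xi=\eta\wedge\zeta$, so that $\xi_-=\eta_-\vee\zeta_-$ and $e^\xi/2\le\nu\le e^\xi$. By (A.1),
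$$
\eta S_1+\zeta S_2=\eta\nu+\zeta(\Lambda-\nu)+\sum_{l=0}^{y-1}\Big\{w(\zeta-\eta)-\frac{\zeta k}{k+l}\Big\}.
$$
We have $w(\zeta-\eta)\ge(\zeta-\eta)_+-1=\zeta-\xi-1$. The term $l=0$ is therefore at least $-\xi-1$. Every other term is at least $-\xi-1$ when $\zeta\ge0$, and at least $-1$ when $\zeta<0$. So the sum is at least $\mathbf 1\{y\ge1\}\xi_--y(\xi_++1)$.

If $\xi\ge0$, then $\eta\nu+\zeta(\Lambda-\nu)-y\xi\ge\xi^2/2-y\xi\ge-y^2/2$. If $\xi<0$, we use $\eta\nu\ge-1$, together with $\Lambda\le k(1+\eta_++|\zeta|)$ when $\zeta<0$. In all cases,
$$
\eta S_1+\zeta S_2\ge\mathbf 1\{y\ge1\}\xi_--k\zeta_-\eta_+-C(1+y)^2. \tag{A.3}
$$

Next,
$$
\eta S_1\ge\eta_+\nu/2-(1+y)^2 .
$$
For $\eta<0$, this follows from $\eta S_1\ge\eta\mu\ge-1$. For $\eta\ge0$, it follows from $w\eta(\mu/2-y)\ge-y^2/2$.

Add $\beta$ times this inequality to (A.3). The term $k\zeta_-\eta_+$ is nonzero only if $\eta>0>\zeta$. In that case $\nu\ge k/2$, and
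$$
\beta\eta\nu/2-k|\zeta|\eta\ge\eta e^{-|\zeta|}(\beta/4-|\zeta|)\ge-e^{-\beta/4}\eta .\qquad∎
$$

### A.2 Proof of Theorem 3.1

We use three published results. All $\varepsilon$'s are independent Rademacher variables. Our index sets are separable and our processes are continuous, so suprema are measurable.

**(T1)** (Talagrand's inequality; Klein and Rio, 2005.) Let $f_1,\dots,f_n$ be independent centered processes with $|f_i|\le M$ and $\sup n^{-1}\sum_i\operatorname{var}f_i\le\sigma^2$. Then $W=\sup|\mathbb P_nf|$ satisfies $W\le2\mathrm EW+\sigma\sqrt{2x/n}+4Mx/n$ with probability at least $1-e^{-x}$.

**(T2)** (Maurer, 2016.) Suppose that $|\psi_i(z)-\psi_i(z')|\le\|\Phi_i(z)-\Phi_i(z')\|_2$, where $\Phi_i$ takes values in $\mathbb R^2$. Then $\mathrm E\sup_z\sum_i\varepsilon_i\psi_i(z)\le\sqrt2\,\mathrm E\sup_z\sum_{i,l}\varepsilon_{il}\Phi_{il}(z)$.

**(T3)** (Talagrand's comparison theorem; see Vershynin, 2018, Section 8.6.) Let $h$ be a centered random vector with $\|\langle h,u\rangle\|_{\psi_2}\le\|u\|_2$ for all $u$. Let $g$ be standard Gaussian, and let $U\ni0$ be bounded. With probability at least $1-2e^{-x}$,
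$$
\sup_U|\langle h,u\rangle|\le C\Big(\mathrm E\sup_U\langle g,u\rangle+\sqrt x\sup_U\|u\|_2\Big).
$$

The negative binomial factorial moments give $\mathrm E[Y^q\mid X]\le C_q(1+\mu^*+\mu^*/k^*)^q$. Hence every fixed moment of $Z_i$ is bounded under (F) or (R). In particular $PZ^2(X^\top u)^2\le C\|u\|_P^2$. Under (F), the $Z_i$ are also uniformly sub-exponential.

Let $\|\cdot\|_\circ$ be the dual norm of $\|\cdot\|_*$. It satisfies $\|h\|_\circ\le\max_l|h|_{(l)}/\omega_l$.

**Lemma A.3.** *(i) If every coordinate of $h$ has $\psi_2$-norm at most $1$, then $\|h\|_\circ/\sqrt n$ has $\psi_2$-norm at most $C$.*

*(ii) $\mathrm E\|\mathbb P_n\varepsilon ZX\|_\circ\le C$.*

Part (i) follows Bellec et al. (2018). The split into large and small terms in (ii) is a familiar device for multiplier processes; see Mendelson (2016).

*Proof.* (i) The variable $V=p^{-1}\sum_me^{h_m^2}$ satisfies $V\ge1$ and $\mathrm EV\le2$. The claim follows from
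$$
|h|_{(l)}^2\le\log(pV/l)\le(1+\log V)\log(ep/l).
$$

(ii) Put $h=\sqrt n\,\mathbb P_n\varepsilon ZX/(\mathbb P_nZ^4)^{1/4}$. Fix a coordinate $m$ and a number $q\ge2$. Write $x_i=X_{im}$ and $\Sigma=\sum_i\min(x_i^2,qx_i^4/n)$.

The $x_i$ are independent and uniformly sub-Gaussian. Using $e^z\le1+ze^z$, we obtain $\mathrm Ee^{c\Sigma}\le(1+Cq/n)^n\le e^{Cq}$. Thus $\|\Sigma\|_{L_q}\le Cq$.

By Cauchy–Schwarz, the terms with $x_i^2>n/q$ contribute at most $\Sigma^{1/2}$ to $|h_m|$. Given the data, the other terms form a Rademacher sum of variance at most $(\Sigma/q)^{1/2}$, again by Cauchy–Schwarz. Khintchine's inequality now gives $\|h_m\|_{L_q}\le C\sqrt q$ for every $q\ge2$. Part (i) and Cauchy–Schwarz finish the proof. ∎

*Proof of Theorem 3.1.* Define
$$
\mathcal E_i=\{Z_i(1+\|X_i\|_\circ/\sqrt n)\le C_2n^{1/4}\},\qquad \mathcal E=\textstyle\bigcap_i\mathcal E_i .
$$
For $C_2$ large, $\Pr(\mathcal E_i^c)\le Ce^{-t_n}/n$. Under (F), this follows from $\|X_i\|_\circ\le\sqrt n$ and the sub-exponential tails. Under (R), it follows from Lemma A.3(i) and Markov's inequality with twelfth moments.

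Replace $\varphi_i$ by $\varphi_i\mathbf 1_{\mathcal E_i}$. On $\mathcal E$ this leaves $\mathbb P_n\varphi$ unchanged. Since $|\varphi_i|\le Z_i|X_i^\top u|$, it changes $P\varphi$ by at most
$$
C\|u\|_P/\sqrt n\le C\{\epsilon\|u\|_P^2+1/(\epsilon n)\}.
$$

Consider the truncated process on $\{\mathcal N\le x\}$. By symmetrization, (T2) with $\Phi_i=\sqrt2Z_i(X_i^\top u,TX_i^\top v)$, and Lemma A.3(ii), its expected supremum is at most $Cx$. Its summands are bounded by $Cn^{3/4}x$, and their average variance is at most $Cx/\epsilon$.

Apply (T1) on $\{\mathcal N\le x_m\}$, where $x_m=2^mt/(\epsilon n)$, with confidence parameter $t+m$, for $0\le m\le\lceil2\log_2n\rceil$. We have both $t+m\le2^mt$ and $t+m\le Cn^{1/4}$. So the supremum is at most $Cx_m$ outside an event of probability $e^{-t-m}$. Sum these probabilities, and for each $(u,v)$ use the least $m$ with $\mathcal N(u,v)\le x_m$.

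Finally, suppose that (F) holds, $\mathcal N>n$ and $\max_i|X_i^\top u|\le2B$. On $\mathcal E$, the left side of the claimed inequality is at most $2B(\mathbb P_nZ+PZ)\le Cn^{1/4}\le C\mathcal N$. ∎

### A.3 A lower bound for the directional scores

From now on, write
$$
u_j=\theta_j-\theta_j^*,\qquad d_j=\|u_j\|_P,\qquad\delta_1=a=X^\top u_1,\qquad\delta_2=b=X^\top u_2 .
$$
Under (F), let $\mathcal U$ be the set of $u=(u_1,u_2)$ with $\max_{i,j}|X_i^\top u_j|\le2B$. Under (R), let it be the set where $\|u_j\|_2+\|u_j\|_*\le R$ for both $j$. The constant $R$ comes from Step 1 of Section A.5, which does not use the present section. Under (R), we may assume that $n$ exceeds any given constant, because $n^{-1/2}\le\rho\le c_0$.

Define the cutoff
$$
I=\mathbf 1\{|\eta^*|\vee|\zeta^*|\le D\}\,\chi(a)\chi(b),\qquad\chi(x)=1\wedge(D+1-|x|)_+ .
$$
Choose the constant $D$ so that $PI\delta_j^2\ge\frac34d_j^2$ on $\mathcal U$. Under (F), take $D=2B$. Under (R), a large $D$ works, by Cauchy–Schwarz and the sub-Gaussian tails.

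For $T>0$, put $\tau_j(T)=P(\delta_j^2+3Z|\delta_j|)\mathbf 1\{|\delta_j|>T\}$. On $\mathcal U$,
$$
\begin{aligned}
&\text{under (F):}&&\tau_j(T)=0\quad\text{if }T\ge2B\wedge\|u_j\|_1,\\
&\text{under (R):}&&\tau_j(T)\le Cd_je^{-cT^2/d_j^2}\le Cd_j^2/T .
\end{aligned} \tag{A.4}
$$
Fix a constant $\bar T\ge4B$ such that $\tau_j(\bar T)\le c_Dd_j^2/4$ on $\mathcal U$.

**Lemma A.4.** *Fix $0<T\le\bar T$ and $1\le t\le C_1n^{1/4}$. On $\mathcal E$, outside an event of probability $4e^{-t}$, all $u\in\mathcal U$ and $j=1,2$ satisfy*
$$
\mathbb P_n\delta_jS_j\ge\frac{c_D}2d_j^2-\tau_j(T)-C\Big(\|u_j\|_*+T\|u_{3-j}\|_*+\frac tn\Big)-\mathbf 1\{j=2\}\,\Gamma, \tag{A.5}
$$
*where $\Gamma=PZ(a^2\wedge1)|b|+\mathbb P_n\Xi$.*

*Proof.* Let $[x]_T$ be the projection of $x$ onto $[-T,T]$, and set
$$
\varphi^{(j)}=c_DI[\delta_j]_T^2+N_j[\delta_j]_T-3Z(|\delta_j|-T)_+-\mathbf 1\{j=2\}Z(a^2\wedge1)(|b|\wedge T).
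$$
By Lemma A.1 and $|N_j|\le2Z$, we have pointwise $aS_1\ge\varphi^{(1)}$ and $bS_2\ge\varphi^{(2)}-\Xi$. Since $N_j$ is conditionally centered,
$$
P\varphi^{(j)}\ge\tfrac34c_Dd_j^2-\tau_j(T)-\mathbf 1\{j=2\}PZ(a^2\wedge1)|b| .
$$
The function $\varphi^{(j)}$ vanishes at $\delta_j=0$. It is $CZ$-Lipschitz in $\delta_j$ and $CTZ$-Lipschitz in $\delta_{3-j}$. Apply Theorem 3.1 to $\varphi^{(j)}/C$, with $\epsilon$ a small constant. ∎

**Lemma A.5.** *There is a constant $W\ge1$ such that, for $1\le t\le t_n$, with probability at least $1-Ce^{-t}$, all $u\in\mathcal U$ satisfy*
$$
W\,\mathbb P_naS_1+\mathbb P_nbS_2\ge c(d_1^2+d_2^2)-C\Delta,\qquad\Delta:=\|u_1\|_*+\|u_2\|_*+t/n. \tag{A.6}
$$

*Proof.* We have $PZ(a^2\wedge1)|b|\le PZ|ab|\le Cd_1d_2$. Also $\Xi\le Z(|a|-1)_+$, and the mean of the right side is at most $PZa^2\le Cd_1^2$. Theorem 3.1 applied to $Z(|a|-1)_+$ gives $\mathbb P_n\Xi\le C(d_1^2+\Delta)$. Now (A.5) with $T=\bar T$ yields
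$$
\mathbb P_naS_1\ge cd_1^2-C\Delta,\qquad\mathbb P_nbS_2\ge cd_2^2-Cd_1^2-C\Delta .
$$
Add a large multiple of the first inequality to the second. ∎

The weight $W$ appears only in the proofs. It can be used because (2.2) holds for each block separately.

### A.4 Proof of Theorem 3.2

**Step 1: consequences of the RE condition.** Note that $\kappa\le1$. We claim that for every $v\in\mathbb R^p$ and every integer $1\le m\le s$,
$$
\|v\|_2\le\kappa^{-1}\big(\|v\|_P+3\|v\|_1/\sqrt m\big). \tag{A.7}
$$
As in LWL, we move $v$ into the cone by adding a sparse vector. Choosing its signs at random avoids any upper eigenvalue condition.

Let $J_0$ index the $m$ largest absolute entries of $v$, and let $J_1$ be any $m$ other indices. Let $z$ be supported on $J_1$ with entries $\pm2\|v\|_1/m$. Averaging over the signs shows that they can be chosen with $\|z\|_P\le2\|v\|_1/\sqrt m$. For $J=J_0\cup J_1$,
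$$
\|(v+z)_J\|_1\ge\|v\|_1\ge\|(v+z)_{J^c}\|_1 .
$$
Hence $\kappa\|v_{J_0}\|_2\le\|v+z\|_P$. Together with $\|v_{J_0^c}\|_2\le\|v\|_1/\sqrt m$, this proves (A.7).

Combining (2.1), (A.7) with $m=s_j$, and the lower bound on $\lambda_j$, we get
$$
\|u_j\|_*\le(6\lambda_j/A)\big(\|u_j\|_1+\sqrt{s_j}\,d_j\big). \tag{A.8}
$$

Now let $J$ contain the support of $\theta_j^*$, with $|J|=s_j$, and put $c_K=(K-1)/(K+1)$. If $u_j$ lies in the cone of $J$, then $\|(u_j)_J\|_1\le\sqrt{s_j}\,d_j/\kappa$. Otherwise $\|(u_j)_J\|_1\le\|u_j\|_1/(K+1)$. In both cases,
$$
\|\theta_j^*\|_1-\|\theta_j\|_1\le2\|(u_j)_J\|_1-\|u_j\|_1\le2\sqrt{s_j}\,d_j/\kappa-c_K\|u_j\|_1. \tag{A.9}
$$

**Step 2: part (a).** Let $\theta$ be near-stationary, so that $u\in\mathcal U$. Taking $v=\theta_j^*$ in (2.2) and using (A.9) gives
$$
\mathbb P_n\delta_jS_j\le2\rho_jd_j-c_K\lambda_j\|u_j\|_1+\|u_j\|_*. \tag{A.10}
$$
Insert this in (A.6) and apply (A.8). For $A$ large, we obtain
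$$
c(d_1^2+d_2^2)+\frac{c_K}2\sum_j\lambda_j\|u_j\|_1\le C\rho(d_1+d_2)+Ct/n .
$$
This proves the first bound, with a constant that does not grow with $A$. The second bound follows from (A.7) with $m=s$. By (A.8), we also have $\|u_j\|_*\le C\rho^2$ for both $j$.

**Step 3: part (b).** Apply Lemma A.4 with $T_m=2^m/\sqrt n$ and confidence parameter $t+m$, for all $m\ge0$ with $T_m\le\bar T$. The exceptional probabilities sum to at most $Ce^{-t}$.

For the given $\theta$ and $j$, choose the least $m$ with $T_m\ge2B\wedge\|u_j\|_1$. Then
$$
\tau_j(T_m)=0,\qquad T_m\le n^{-1/2}+2\|u_j\|_1,\qquad m/n\le T_m/\sqrt n .
$$
Both $\rho^2$ and $n^{-1/2}$ are at most $\lambda_j/A$. Therefore
$$
T_m\|u_{3-j}\|_*+m/n\le C\lambda_j\|u_j\|_1/A+C\rho_j^2 .
$$
If $j=2$, then $(|a|-1)_+\le a^2$ and $|b|\le\|u_2\|_1$ give
$$
\Gamma\le Cd_1^2\|u_2\|_1\le C\lambda_2\|u_2\|_1/A .
$$
For $A$ large, (A.5), (A.8) and (A.10) now yield $d_j^2+\lambda_j\|u_j\|_1\le C(\rho_jd_j+\rho_j^2)$. This gives the first bound, and (A.7) with $m=s_j$ gives the second.

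**Step 4: part (c).** Write
$$
\gamma(\theta)-\gamma(\theta^*)=\int_0^aS_1(\eta^*+x,\zeta)\,dx+\int_0^bS_2(\eta^*,\zeta^*+x)\,dx .
$$
In the second integral $Q=0$. By Lemma A.1(i), the right side is at least $c(a^2+b^2)$ plus the corresponding integrals of $N_1$ and $N_2$.

These two integrals are centered. After $a$ and $b$ are projected onto $[-2B,2B]$, each satisfies the hypothesis of Theorem 3.1 with $T=1$, up to a constant factor. Hence, uniformly on $\mathcal U$,
$$
\mathbb P_n\{\gamma(\theta)-\gamma(\theta^*)\}\ge c(d_1^2+d_2^2)-C\Delta .
$$
If $F(\theta)\le F(\theta^*)$, then (A.9) bounds the left side by $\sum_j(2\rho_jd_j-c_K\lambda_j\|u_j\|_1)$. The argument of Step 2 finishes the proof. ∎

### A.5 Proof of Theorem 3.3

**Step 1: all near-stationary points are bounded.** Beyhum and Portier (2022) localize a global minimizer by comparing objective values. That comparison is not available at a stationary point, and we use Lemma A.2 instead.

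The equivalence of the second and fourth moments gives $\mathrm E|X^\top v|\ge c\|v\|_2$. So for $v\in\Theta_j$,
$$
\mathrm E(X^\top v)_-=\tfrac12\big(\mathrm E|X^\top v|-\mathrm EX^\top v\big)\ge\tfrac12(c\|v\|_2-B).
$$
For a large constant $D'$, the event $\{|\eta^*|\vee|\zeta^*|>D'\}$ contributes at most $c\|v\|_2/4$ to the left side. Off this event, $\Pr(Y\ge1\mid X)$ is bounded below. Hence
$$
P\,\mathbf 1\{Y\ge1\}(X^\top v)_-\ge c_1\|v\|_2-B,\qquad v\in\Theta_j .
$$
Also $P(X^\top v)_+\le C\|v\|_2$.

Apply Theorem 3.1 to $\mathbf 1\{Y\ge1\}(X^\top v)_-$ and to $(X^\top v)_+$, with $T=0$ and $\epsilon=\sqrt{t/n}$, on the set $\|v\|_2+\|v\|_*=1$. By positive homogeneity, both deviations are at most $C(\|v\|_*+\rho\|v\|_2)$ for all $v\in\mathbb R^p$. A fourth-moment bound gives $\mathbb P_n(1+Y)^2\le C$ with probability at least $1-Cn^{-2}$. By (2.1), both penalties satisfy
$$
\Omega_j(v)-n^{-1/2}\|v\|_1\ge(A-1)\|v\|_*-\sqrt2\rho\|v\|_2 .
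$$

Let $\theta$ be near-stationary. Take $v=0$ in (2.2), multiply the inequality for $j=1$ by $1+\beta$, and add the one for $j=2$. Lemma A.2 and the preceding bounds give
$$
\Big\{\frac{c_1}2-Ce^{-\beta/4}-C(1+\beta)\rho\Big\}\sum_j\|\theta_j\|_2+(A-C)\sum_j\|\theta_j\|_*\le C(1+\beta),
$$
where $C$ does not depend on $\beta$ or $A$. Choose $\beta$ large, then $c_0$ small, and $A\ge C+1$. Since $\|\theta_j^*\|_*\le r_jB\le C$, we obtain $\|u_j\|_2+\|u_j\|_*\le R$ for a constant $R$. This constant is unaffected if $A$ is later increased or $c_0$ decreased.

**Step 2: the joint bound.** Both penalties satisfy
$$
\Omega_j(\theta_j^*)-\Omega_j(\theta_j)\le A_j\Big(\sum_{l\le s_j}\omega_l|u_j|_{(l)}-\sum_{l>s_j}\omega_l|u_j|_{(l)}\Big)\le A_j\big(2r_j\|u_j\|_2-\|u_j\|_*\big).
$$
For Slope, this is the argument of Bellec et al. (2018). Bound $\|\theta_j\|_*$ below by assigning the first $s_j$ weights in decreasing order of $|\theta_j^*|$, and the other weights in decreasing order of the remaining entries of $|u_j|$. For the Lasso, argue in the same way with the constant weight $\omega_{s_j}$, and use that $\omega_l$ is decreasing.

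Thus (2.2) with $v=\theta_j^*$ implies
$$
\mathbb P_n\delta_jS_j\le C\rho_jd_j-(A_j-1)\|u_j\|_*. \tag{A.11}
$$
By Step 1, we may combine this with (A.6). For $A$ large, we get $d_1^2+d_2^2+\|u_1\|_*+\|u_2\|_*\le C\rho^2$. Hence
$$
u_1,u_2\in U:=\{v:\ \|v\|_2\le C_3\rho,\ \|v\|_*\le C_3\rho^2\}. \tag{A.12}
$$
This proves the first assertion.

**Step 3: large prediction errors are rare.** We show that, with probability at least $1-2e^{-t}$,
$$
\sup_{v\in U}\mathbb P_n(|X^\top v|-1)_+^2\le C(\rho^4+t/n). \tag{A.13}
$$
Put $\bar X_i=X_i-\mathrm EX$. For $c_0$ small, $|\mathrm EX^\top v|\le1/2$ on $U$. By Lemma A.3(i), $\mathrm E\sup_U\langle g,v\rangle\le C\sqrt n\rho^2$ for a standard Gaussian vector $g$.

For every unit vector $z\in\mathbb R^n$, the vector $\sum_iz_i\bar X_i$ is sub-Gaussian with bounded norm. Apply (T3) for each $z$ in a $1/2$-net of each $m$-dimensional coordinate sphere. There are at most $(5en/m)^m$ such points in total. Uniformly on $U$, the Euclidean norm of the $m$ largest values $|\bar X_i^\top v|$ is then at most
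$$
C\Big(\sqrt n\rho^2+\rho\sqrt{m\log(en/m)+t}\Big).
$$
Take $m=\lceil C_4(n\rho^4+t)\rceil$, so that $\log(en/m)\le\log(e/\rho^4)$. For $C_4$ large and then $c_0$ small, we have $m\le n$, and the last display is at most $\sqrt m/2$.

All values $|\bar X_i^\top v|>1/2$ are therefore among the $m$ largest, and their squares sum to at most $m/4$. This proves (A.13).

**Step 4: the separate bounds.** We first bound $\Gamma$. Hölder's inequality gives
$$
PZ(a^2\wedge1)|b|\le Cd_1^2d_2\le C\rho^2d_2 .
$$
Since $(\mu^*+k^*)^2\le Z$, we have $\Xi\le\epsilon Z(b^2\wedge1)+\epsilon^{-1}(|a|-1)_+^2$ for every $\epsilon>0$. Theorem 3.1 gives $\mathbb P_nZ(b^2\wedge1)\le C(d_2^2+\|u_2\|_*+t/n)$. Take $\epsilon$ to be a small constant and use (A.13). Then
$$
\Gamma\le\tfrac14c_Dd_2^2+C\big(\|u_2\|_*+\rho^4+t/n\big).
$$

Let $L=C_5\sqrt{\log(1/\rho)}$ and $T_m=L2^m/\sqrt n$. Apply Lemma A.4 with confidence parameter $t+m$, for all $m\ge0$ with $T_m\le\bar T$. For the given $\theta$ and $j$, choose the least $m\ge0$ with $2^m\ge\sqrt n\,d_j$. For $c_0$ small,
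$$
T_m\le L(n^{-1/2}+2d_j)\le CL\rho\le\bar T,\qquad m/n\le n^{-1/2}(n^{-1/2}+2d_j).
$$
For $C_5$ large, (A.4) gives $\tau_j(T_m)\le C\rho^2d_j$. By (A.12), $\|u_{3-j}\|_*\le C_3\rho^2$. So (A.5) becomes
$$
\mathbb P_n\delta_jS_j\ge\frac{c_D}4d_j^2-C\Big\{\|u_j\|_*+(L\rho^2+n^{-1/2})(d_j+n^{-1/2})+\rho^4+\frac tn\Big\}.
$$
Compare this with (A.11). For $A$ large, the terms in $\|u_j\|_*$ are absorbed, and $d_j\le C(\rho_j+L\rho^2)$ follows. Since $\|u_j\|_2\le Kd_j$, the proof is complete. ∎

### A.6 Proofs of the propositions

By (A.1) and (A.2), all first and second derivatives of $\gamma$ in $(\eta,\zeta)$ are bounded by $C(y+\Lambda)$, with $C$ numerical.

*Proof of Proposition 2.1.* Evaluating the generating function at $1/2$ gives
$$
2^{-y}e^{-\gamma}\le\{1+\mu/(2k)\}^{-k}\le e^{-\Lambda/2},
$$
so $\Lambda\le2\gamma+2y$. Thus $V=\mathbb P_n\gamma+\mathbb P_nY+1$ satisfies $\|\nabla V\|_2\le CR_XV$ and $\|\nabla^2V\|_{\rm op}\le CR_X^2V$.

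Suppose $F(\theta)\le F(\theta^0)$. Then $V(\theta)\le V_0$, and the gradient bound gives $V\le CV_0$ on the ball of radius $1/R_X$ around $\theta$. By the choice of $\alpha$, the gradient is $\alpha^{-1}$-Lipschitz on this ball, and
$$
\|\theta^+-\theta\|_2\le2\alpha\big(\|\nabla V(\theta)\|_2+L_\Omega\big)\le1/R_X .
$$
The optimality condition for $\theta^+$ and Taylor's formula then give
$$
F(\theta^+)\le F(\theta)-\|\theta^+-\theta\|_2^2/(2\alpha).
$$
Every step before the last therefore lowers $F\ge0$ by at least $\alpha/(8n)$, which gives the iteration bound.

At the last step, the optimality condition is the stationarity condition at $\theta^+$ with a perturbed gradient. The perturbation has Euclidean norm at most $2\|\theta^+-\theta\|_2/\alpha\le n^{-1/2}$. This implies (2.2). ∎

*Proof of Proposition 3.1.* By the sparse Varshamov–Gilbert lemma (Massart, 2007, Lemma 4.10), there are $M\ge2$ supports of size $s_j$ with pairwise symmetric differences at least $s_j/2$ and $\log M\ge c\,s_j\log(ep/s_j)$.

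Put a sign vector $\sigma$ on each support. Under (F), Markov's and Hoeffding's inequalities for random signs show that we can arrange
$$
\|\sigma\|_P^2\le4s_j,\qquad\max_i|X_i^\top\sigma|\le C\sqrt{s_j\log(en)} .
$$
Take $v=c'\omega_{s_j}\sigma$ as block $j$, and zero as the other block. For $c'$ small, these parameters are admissible. Their squared distances from one another and from zero are at least $c'^2s_j\omega_{s_j}^2/2$.

The expected score vanishes at the true parameter, and $\Lambda\le\mu$. Taylor's formula therefore bounds the Kullback–Leibler divergence of each of these laws from the law at $\theta=0$ by
$$
Cn\,P(X^\top v)^2e^{|X^\top v|}\le Cc'^2s_j\log(ep/s_j).
$$
For $c'$ small, this is at most $(\log M)/10$. Fano's inequality (Tsybakov, 2009, Theorem 2.5) gives the claim. ∎
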